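# THE APPROXIMATION THRESHOLD OF OPEN LOOP SCHEDULING FOR STATIONARY SENSORS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Open loop scheduling of stationary sensors to minimize accumulated obscurity is studied in discrete time. Suppose that every one-sample Bhattacharyya coefficient is at least α, a fixed rational number in [0,1). Then the threshold for polynomial time approximation is 4/(1+√α)². A convex program and a rounding sweep come arbitrarily close to this factor, and no smaller constant is attainable unless P = NP. The lower bound holds for the uniform obscurity function with equal priors and, when α > 0, with Gaussian sensors. For every α > 0 the algorithm improves on the factor 4 known from min sum covering.

## I. Introduction

**The problem:** Tenney [1] measured uncertainty among several hypotheses by an *obscurity function*, whose terms are eigenfunctions of the Bayes update. This makes open loop sensor scheduling a deterministic problem. He then passed to continuous time, allowed sensors to be mixed, and found a simple selection rule for what he called primary sensors.

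The passage to continuous time assumes that each sample carries very little information. We ask how well the original discrete problem can be solved when each sample carries a fixed amount. If all Bhattacharyya coefficients are at least α and the sensors are stationary, the answer, assuming P ≠ NP, is the factor

$$\rho=\frac{4}{(1+\sqrt\alpha)^2}.\tag{1}$$

**Applications:** In surveillance and testing, a minimum dwell time often fixes the strength of a sample. For scalar Gaussian sensors with a common variance and means differing by at most one standard deviation, ρ is about 1.06. For two standard deviations it is about 1.26. The same cost describes the mean time to find an object when search regions overlap and each look overlooks it with probability at least α.

**Perspective:** With coefficients 0 and 1 the problem is min sum set cover. Feige, Lovász and Tetali [2] showed that the greedy rule has ratio 4 there and that any smaller constant is NP-hard. Cohen, Fiat and Kaplan [3] gave a constant factor for trials with general success probabilities. Streeter and Golovin [4] extended the factor 4 to submodular coverage, which includes the present model. This is the best earlier guarantee we know that is independent of the problem size. Tight ratios depending on the noise are known for a different objective, maximizing coverage at a single time [5,6].

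Several tools are borrowed. Spreading a schedule over time by a kernel follows Bansal, Batra, Farhadi and Tetali [7], and our kernel is a rescaling of theirs when α = 0. Convex programs for time invariant random polling appear in [8]. The lower bound starts from Feige's covering instances [9], combined with inverse square weights as in [2].

The new steps are a truncated kernel suited to repeated noisy samples, a matching analysis of the hard instances, and a recursive construction that removes all weights from them.

**Overview:** Section III gives the algorithm. It solves Tenney's convexified problem after one change of coefficients. Section IV gives the matching lower bound. Section V extends that bound to equal priors, and treats terminal cost and nonstationary sensors. Section VI contains two examples, one of which shows that the rule for primary sensors in [1] is not always optimal.

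## II. Problem Statement

**Observations:** There are hypotheses $H_k$ with prior $\pi(0)$. Under $H_k$, sensor $j$ has output density $f_{jk}$, the same at all times. Samples are independent given the hypothesis, and a sensor may be used repeatedly.

**Cost:** The obscurity function is $v(\pi)=\sum_i b_i\sqrt{\pi_{k_i}\pi_{l_i}}$, with $b_i>0$. It is *uniform* if all pairs of distinct hypotheses appear with the same coefficient. Put

$$w_i=b_i\sqrt{\pi_{k_i}(0)\pi_{l_i}(0)},\qquad \alpha_{ij}=\int\sqrt{f_{jk_i}f_{jl_i}}.$$

For a schedule $j(1),\dots,j(T)$, the expected obscurity at time $t$ and the total cost are [1, eqs. (32), (33)]

$$F(t)=\sum_i w_i\prod_{s=1}^t\alpha_{ij(s)},\qquad V=\sum_{t=0}^{T-1}F(t).\tag{2}$$

Let $V^*$ be the least cost. An instance consists of rational $w_i$ and $\alpha_{ij}$, with $T$ written in unary. A common factor in the weights is immaterial.

Fix a rational $\alpha\in[0,1)$ and assume that all $\alpha_{ij}\ge\alpha$. Write

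$$p_{ij}=1-\alpha_{ij},\qquad p=1-\alpha,\qquad \beta=\sqrt\alpha .$$

The *clarification coefficients* of [1] are $a_{ij}=-\ln\alpha_{ij}$.

**Definition:** An instance is *two valued* if every $\alpha_{ij}$ is α or 1. Sensor $j$ then *acts on* term $i$ if $\alpha_{ij}=\alpha$.

All of our hard instances are two valued. For stationary sensors $j,j'$, the closure test of [1, Corollaries 9A, 9B] is met if some $\gamma>0$ satisfies

$$\gamma\,a_{ij}(a_{ij}-a_{ij'})\ge a_{ij}-a_{ij'}\quad\text{for all }i.$$

A two valued instance with $\alpha>0$ meets it with $\gamma=1/\ln(1/\alpha)$. In the terminology of [1], each of its sensors that is not superfluous is therefore primary.

## III. Reduction to a Convex Problem

A *mixed control* is a sequence of probability vectors $u(1),\dots,u(T)$ on the sensors. Set $p_i(u(t))=\sum_jp_{ij}u_j(t)$ and

$$W(u)=\sum_{t=0}^{T-1}\sum_i w_i\exp\Big(-\sum_{s=1}^t p_i(u(s))\Big).\tag{3}$$

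This is the convexified cost of [1] on the integer grid, with $1-\alpha_{ij}$ in place of $-\ln\alpha_{ij}$. It is convex in $u$.

**Rounding:** Given $u$, compute backward in time

$$x_i(T)=0,\qquad x_i(t-1)=1+e^{-p_i(u(t))}x_i(t).$$

Then go forward from $q_i(0)=w_i$, taking

$$j(t)\in\arg\max_j\sum_i q_i(t-1)x_i(t)p_{ij},\qquad q_i(t)=\alpha_{ij(t)}q_i(t-1).\tag{4}$$

This is the method of conditional expectations applied to random polling.

**Theorem 1:** The schedule (4) has $V\le W(u)$.

**Proof:** The maximum in (4) is at least the average under $u(t)$. Since $1-z\le e^{-z}$,

$$\sum_i q_i(t)x_i(t)\le\sum_i q_i(t-1)x_i(t)\big(1-p_i(u(t))\big)\le\sum_i q_i(t-1)x_i(t-1)-F(t-1).$$

Sum over $t=1,\dots,T$ and use $\sum_iw_ix_i(0)=W(u)$. □

**Spreading a schedule:** The opposite comparison determines the factor.

**Theorem 2:** For every schedule of cost $V$ there is a mixed control with $W(u)\le\rho V$.

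**Proof:** Let $c=2/(1+\beta)$, so that $c>1$ and $\rho=c^2$. Define

$$g(y)=\max\{\alpha,\min\{1,c^2/y^2\}\},\qquad G(y)=-\frac1p\ln g(y),$$

with $g(0)=1$. Then $G'(y)=2/(py)$ on $(c,c/\beta)$, and $G$ is constant on either side of this interval. Here $c/\beta=\infty$ if $\alpha=0$. A substitution and an integration by parts give

$$\int_0^\infty G(t/x)\,dx=t\int_0^\infty\frac{G'(y)}y\,dy=t\,\frac{2(1-\beta)}{pc}=t.\tag{5}$$

Let ξ be a random variable with $\Pr(\xi\le y)=(1-g(y))/p$. Its density is $2c^2/(py^3)$ on $(c,c/\beta)$, so

$$\xi\ge1,\qquad E\xi=\frac{2c(1-\beta)}p=\rho.\tag{6}$$

*The control.* Continue the given schedule arbitrarily beyond $T$, and put

$$u_j(t)=\sum_{s:\,j(s)=j}\ \int_{s-1}^s\Big[G\Big(\frac tx\Big)-G\Big(\frac{t-1}x\Big)\Big]dx .$$

These numbers are nonnegative, and by (5) they sum to one over $j$. Roughly, at time $t$ the control draws uniformly from the part of the given schedule between $\beta t/c$ and $t/c$.

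*One term at one time.* Fix $i$ and write $r_s=p_{ij(s)}\le p$. Let η be uniform on $(0,1)$ and independent of ξ. Put

$$\tau_s=\lceil(s-\eta)\xi\rceil .$$

By Jensen's inequality,

$$\exp\Big(-\sum_{t'=1}^tp_i(u(t'))\Big)=\exp\Big(-E_\eta\sum_s r_s\,G\Big(\frac t{s-\eta}\Big)\Big)\le E_\eta\prod_s g\Big(\frac t{s-\eta}\Big)^{r_s/p}.\tag{7}$$

Only finitely many factors differ from one. Since $r_s/p\le1$, concavity gives $g^{r_s/p}\le1-r_s(1-g)/p$. Factor $s$ is therefore at most

$$E_\xi\big[1-r_s\mathbf 1\{\tau_s\le t\}\big].$$

For fixed η, each bracket is a nonnegative, nondecreasing function of ξ. By Chebyshev's association inequality, the product of their expectations is at most the expectation of their product. Thus (7) is at most

$$E\prod_{s:\,\tau_s\le t}(1-r_s).\tag{8}$$

*Summing over time.* Let θ be independent of ξ and η, with values in $\{1,2,\dots,\infty\}$ and

$$\Pr(\theta>s)=\prod_{s'\le s}(1-r_{s'}).$$

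Term $i$ contributes $w_iE\min(\theta,T)$ to $V$. Since $\tau_s$ is nondecreasing in $s$, expression (8) equals $\Pr(\tau_\theta>t)$, where $\tau_\infty=\infty$. So term $i$ contributes at most $w_iE\min(\tau_\theta,T)$ to $W(u)$.

For every real $z$ we have $E\lceil z-\eta\rceil=z$. By (6),

$$E\tau_s\le E\lceil s\xi-\eta\rceil=\rho s .$$

Conditioning on θ now gives

$$E\min(\tau_\theta,T)\le E\min(\rho\theta,T)\le\rho\,E\min(\theta,T).$$

Summing over $i$ completes the proof. □

**Corollary 2A:** We have $V^*\le\min_uW(u)\le\rho V^*$. A schedule of cost at most $(1+\varepsilon)\rho V^*$ can be found in time polynomial in the input size and $1/\varepsilon$.

**Proof:** The inequalities are Theorems 1 and 2. The function $W$ is convex on a product of simplices. It is at least $\sum_iw_i$, and its partial derivatives are at most $T\sum_iw_i$ in absolute value. Projected gradient descent therefore reaches relative error ε in polynomial time. Apply (4) to the result. □

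**Conclusion:** The algorithm does not use the value of α. The same algorithm gives the guarantee (1) at every noise level.

## IV. The Matching Lower Bound

**A covering problem:** The following is essentially the gap theorem of [9] and [2]. Appendix A gives a proof, because Section V needs the bound on $n/m$.

**Theorem 3:** For every $\delta\in(0,1)$ there is a constant $C$ with the following property. For any fixed $m_0$, given a family of subsets of an $n$ element set and an integer $m\ge m_0$ with $n\le Cm$, it is NP-hard to distinguish these cases:

- *Yes:* some $m$ sets cover every element.
- *No:* for every $x$, any $x$ sets leave at least a fraction $e^{-x/m}-\delta$ uncovered.

**The instance:** Fix an integer $L>e^5$ and take $\delta=1/L$. Form a two valued instance $I$ from $L$ copies of the set system. In copy $l$, each element is a term of weight $1/(nl^2)$. Each set of that copy is a sensor acting on its own elements. The total weight is less than 2. Put

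$$T_0=\Big\lceil\frac{2mL}p\Big\rceil,\quad T_1=m^2L,\quad c_Y=\frac{p(1+\ln L)}{(1-\beta)^2},\quad c_N=\frac{4(\ln L-5)}p .$$

Since $p=(1-\beta)(1+\beta)$,

$$\frac{c_N}{c_Y}=\rho\,\frac{\ln L-5}{\ln L+1}.\tag{9}$$

**Theorem 4:** The instance $I$ has the following properties.

a) In the yes case there is a schedule of length $T_1$ which, however it is continued, satisfies $F(t)\le\psi(t)+2\alpha^m$. Here $\psi\ge0$ vanishes for $t\ge T_1$, and $\sum_{t\ge0}\psi(t)\le c_Ym$.

b) In the no case there is a convex, nonincreasing function $\varphi\ge0$ with $\int_0^{T_0}\varphi\ge c_Nm$, such that every schedule satisfies $F(t)\ge\varphi(t)$.

**Proof:** a) A *pass* over a copy uses each of its $m$ covering sets once. Make $m$ passes over each copy $l$, numbered $k=0,\dots,m-1$. Perform all the passes in increasing order of the key $l\beta^{-k}$. If $\alpha=0$, the passes with $k\ge1$ go last and carry zero weight below.

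At most $\sum_kz\beta^k\le z/(1-\beta)$ passes have key at most $z$. Hence pass $(l,k)$ ends at a time

$$t_{lk}\le\frac{m\,l\,\beta^{-k}}{1-\beta}.$$

After $k$ complete passes, copy $l$ has weight at most $\alpha^k/l^2$. Since $\alpha^k=\alpha^m+\sum_{k\le k'<m}p\alpha^{k'}$, the required bound on $F$ holds with

$$\psi(t)=\sum_{l,k}\frac{p\alpha^k}{l^2}\mathbf 1\{t<t_{lk}\}.$$

Finally,

$$\sum_t\psi(t)\le\frac{pm}{1-\beta}\sum_{l=1}^L\frac1l\sum_{k\ge0}\beta^k\le c_Ym .$$

b) Suppose that $t_l$ of the first $t$ samples go to copy $l$, and put $z_l=pt_l/m$. Retain each of these samples independently with probability $p$. An element acted on $N$ times is missed by all retained sets with probability $\alpha^N$. The remaining fraction of the copy's weight is therefore the expected fraction left uncovered by the retained sets. By the no case and Jensen's inequality, this is at least $e^{-z_l}-1/L$. Thus

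$$F(t)\ge\sum_{l=1}^L\frac{e^{-z_l}}{l^2}-\frac2L,\qquad \sum_lz_l=\frac{pt}m.\tag{10}$$

Fix an integer $h$ with $1\le h\le L$. Minimizing over $z\ge0$ gives

$$\frac{e^{-z}}{l^2}+\frac z{h^2}\ \ge\ \begin{cases}h^{-2}\big(1+2\ln(h/l)\big),&l\le h,\\ l^{-2},&l>h.\end{cases}$$

Integral comparisons give

$$\sum_{l\le h}\ln\frac hl\ge h-1-\ln h,\qquad\sum_{h<l\le L}\frac1{l^2}\ge\frac1h-\frac1{h^2}-\frac1L .$$

Substituting these bounds in (10),

$$F(t)\ge\varphi_h(t):=\frac4h-\frac{pt}{mh^2}-\frac{3+2\ln h}{h^2}-\frac3L .$$

Let $\varphi=\max(0,\varphi_1,\dots,\varphi_L)$, which is convex and nonincreasing. On the interval $[2m(h-1)/p,\,2mh/p]$ it is at least $\varphi_h(2mh/p)$. Since $\sum_{h\ge1}(3+2\ln h)/h^2<7$,

$$\int_0^{T_0}\varphi\ge\frac{2m}p\sum_{h=1}^L\Big(\frac2h-\frac{3+2\ln h}{h^2}-\frac3L\Big)\ge\frac{2m}p(2\ln L-10)=c_Nm.\qquad\square$$

**Theorem 5:** For every $\varepsilon>0$ it is NP-hard to approximate $V^*$ within $\rho-\varepsilon$ on two valued instances. For $\alpha>0$ the sensors may be scalar Gaussian, with unit variance and two possible means.

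**Proof:** Give $I$ the horizon $T_0$. In the yes case, $V^*\le c_Ym+2\alpha^mT_0$. In the no case,

$$V^*\ge\sum_{t<T_0}\varphi(t)\ge c_Nm .$$

By (9), the ratio of these bounds exceeds $\rho-\varepsilon$ when $L$ and then $m_0$ are large.

To realize $I$, take a null hypothesis $H_0$ and one hypothesis $H_i$ for each term. Use $v=\sum_i\sqrt{\pi_0\pi_i}$, with $\pi_0(0)=1/2$ and $\pi_i(0)$ proportional to $w_i^2$. Sensor $j$ has mean μ under $H_i$ if it acts on $i$, and mean 0 under all other hypotheses. Choose μ so that $e^{-\mu^2/8}=\alpha$. For $\alpha=0$, use the detectors of the next proof. □

**Corollary 5A:** Unless P = NP, no deterministic feedback law computable in polynomial time has expected accumulated obscurity at most $(\rho-\varepsilon)V^*$ for all binary output sensors with coefficients at least α.

**Proof:** Keep the hypotheses and obscurity function of the last proof. Let sensor $j$ output 1 with probability $1-\alpha^2$ if it acts on the term of the true hypothesis, and output 0 otherwise. This again realizes $I$.

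An output of 1 excludes $H_0$ and makes the obscurity zero. So the cost of a feedback law equals the cost (2) of the schedule it follows along the record of all zeros. That schedule can be computed by simulation, and Theorem 5 applies. □

**Corollary 5B:** The constant ρ in Theorem 2 is the least possible, with no complexity assumption.

**Proof:** Build $I$ from $m$ singletons on $m$ elements, with horizon $T_0$. Theorem 4a applies. For any mixed control, Jensen's inequality gives (10) for the time $t$ summand of $W$. The rest of the proof of Theorem 4b then gives $W\ge c_Nm$. Now use (9). □

## V. Equal Priors and Other Criteria

**Equal priors:** The instance $I$ relies on chosen weights and chosen pairs. One could encode each term as a class of hypotheses whose internal pairs must be separated. With equal priors and uniform obscurity, however, the pairs between different classes would dominate the cost.

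We avoid this by nesting many levels of classes. The unwanted pairs at one level are the intended pairs of the level above. Only the top level is wasted, and its share of the cost becomes negligible.

**Theorem 6:** For every $\varepsilon>0$ it is NP-hard to approximate $V^*$ within $\rho-\varepsilon$ on two valued instances with the uniform obscurity function and equal priors. For $\alpha>0$ the outputs may be Gaussian vectors with identity covariance.

**Proof:** We fix $L$, which determines $C$, then a depth $D$, and then $m_0$. The notation $o(1)$ refers to $m\to\infty$ with $L$, $C$ and $D$ fixed.

*Hypotheses.* For each term $i$ in copy $l$ of $I$, create $R_i=m^3L!/l$ symbols of *type* $i$. Let $R=\sum_iR_i$ and $\Gamma=\sum_{l\le L}1/l$. Then $R_i\ge m^3$, and

$$(R_i/R)^2=\lambda w_i,\qquad\text{where }\lambda=\frac1{n\Gamma^2}\le1\ \text{ and }\ \lambda m\ge\frac1{C\Gamma^2}.\tag{11}$$

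The hypotheses are the $K=R^D$ words $\omega=\omega_1\cdots\omega_D$. Since $n\le Cm$, their number is polynomial in $m$. Scale the cost so that every ordered pair of distinct words has weight $K^{-2}$.

Let $\chi_0$ be constant, let $\chi_{D+1}(\omega)=\omega$, and put

$$\chi_d(\omega)=(\omega_1\cdots\omega_{d-1},\ \text{type of }\omega_d),\qquad1\le d\le D.$$

Each $\chi_{d+1}$ determines $\chi_d$. The *level* of a pair of distinct words is the largest $d$ for which their values of $\chi_d$ agree.

Write $P_d=R^{d-1}$ for the number of prefixes of length $d-1$. For $d\ge1$, the level $d$ pairs with $\chi_d=(y,i)$ form the *group* $(d,y,i)$. The group includes all pairs with this value of $\chi_d$ whose symbols in position $d$ differ. Hence

$$(1-m^{-3})\frac{\lambda w_i}{P_d^2}\le\text{weight of group }(d,y,i)\le\frac{\lambda w_i}{P_d^2}.\tag{12}$$

*Sensors.* Each sensor assigns a label to every word. Its output is Gaussian with identity covariance, and its mean is μ times the coordinate vector indexed by the label. Choose μ so that $e^{-\mu^2/4}=\alpha$. If $\alpha=0$, the output is the label itself. In either case the sensor acts on exactly the pairs with different labels.

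The single sensor of level 0 has label $\chi_1(\omega)$. For each $1\le d\le D$, each prefix $y$ of length $d-1$ and each sensor $j$ of $I$, there is a level $d$ sensor $(d,y,j)$. Its label is $\chi_{d+1}(\omega)$ if $\chi_d(\omega)=(y,i)$ for some $i$ on which $j$ acts. All other words receive one common blank label.

Three facts about pairs of level $d\ge1$ follow.

1. No sensor of level less than $d$ acts on them, since its label is a function of $\chi_d$.
2. Sensor $(d,y',j)$ acts on all of group $(d,y,i)$ if $y'=y$ and $j$ acts on $i$. Otherwise it acts on none of the group.
3. A sensor of level greater than $d$ acts on level $d$ pairs of total weight at most $2/(RP_d^2)$. Indeed, one word must begin with the first $d$ symbols of the sensor's prefix, and the other must share the first $d-1$ of them.

Take the horizon $T=m+T_1\sum_{d=1}^DP_d$. It is polynomial in $m$, so $\alpha^mT=o(1)$. For large $m$ we have $T_1\ge T_0$, and so $T\ge P_DT_0$.

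*Yes case.* Use the level 0 sensor $m$ times. Then run stages $d=1,\dots,D$. Stage $d$ performs the schedule of Theorem 4a on all $P_d$ prefixes in rotation, one sample per prefix at a time.

Pairs of level 0 cost at most $1/p+\alpha^mT$.

Pairs of level $d\ge1$ have total weight at most $2\lambda/P_d$, and their stage starts by time $m+2T_1P_d/R$. The cost incurred by these levels before their own stages is therefore at most

$$\sum_{d=1}^D\Big(\frac{2\lambda m}{P_d}+\frac{4\lambda T_1}R\Big)\le4\lambda m+o(1).$$

By (12) and fact 2, the weight remaining at level $d$, at $t$ steps after the start of its stage, is at most

$$\frac\lambda{P_d}\Big(\psi(\lfloor t/P_d\rfloor)+2\alpha^m\Big).$$

Over the rest of the horizon this sums to at most $c_Y\lambda m+o(1)$. Using (11),

$$\frac{V^*}{\lambda m}\le Dc_Y+4+\frac{C\Gamma^2}p+o(1).\tag{13}$$

*No case.* Fix a schedule, a level $d\ge1$ and a time $t<P_dT_0$. Let $t_y$ count the samples taken so far by level $d$ sensors with prefix $y$. Then $\sum_yt_y\le t$. By facts 1–3, (12) and Theorem 4b, the weight remaining at level $d$ is at least

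$$(1-m^{-3})\frac\lambda{P_d^2}\sum_y\varphi(t_y)-\frac{2t}{RP_d^2}\ \ge\ (1-m^{-3})\frac\lambda{P_d}\,\varphi\Big(\frac t{P_d}\Big)-\frac{2T_0}{RP_d}.$$

The second inequality uses the convexity and monotonicity of φ.

Summing over $t<P_dT_0$, level $d$ costs at least $(1-m^{-3})c_N\lambda m-2T_0^2/R$. The last term is $o(1)$. Different levels consist of disjoint sets of pairs, so

$$\frac{V^*}{\lambda m}\ge Dc_N-o(1).\tag{14}$$

For large $D$ and then large $m_0$, the ratio of (14) to (13) is arbitrarily close to $c_N/c_Y$. Equation (9) completes the proof. □

**Terminal cost and nonstationary sensors:** Nonstationary sensors are allowed in [1], and a terminal cost is proposed there as an extension. Neither admits a constant factor in cost unless P = NP. For terminal cost there is instead a sharp factor in the number of samples.

Let $F^*(T)$ be the least value of $F(T)$, and put

$$\kappa=\frac{\ln(1/\alpha)}{1-\alpha}>1 .$$

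**Theorem 7:** Let $0<\alpha<1$.

a) For every $\varepsilon>0$, a schedule of $\lceil\kappa T\rceil$ samples with terminal obscurity at most $(1+\varepsilon)F^*(T)$ can be found in polynomial time.

b) For any constants $1\le\kappa'<\kappa$ and $Q\ge1$, it is NP-hard to find a schedule of at most $\kappa'T$ samples with terminal obscurity at most $QF^*(T)$.

c) If the coefficients $\alpha_{ij}\in\{\alpha,1\}$ may depend on time, approximating $V^*$ within any constant is NP-hard.

**Proof:** a) Convexity of $-\ln(1-z)$ gives $a_{ij}\le\kappa p_{ij}$. Let $T'=\lceil\kappa T\rceil$. If $u$ is the vector of sensor frequencies in an optimal schedule, then

$$\sum_iw_ie^{-T'p_i(u)}\le F^*(T).$$

The logarithm of the left side is convex in $u$, with partial derivatives bounded by $T'$. Minimize it to within $\ln(1+\varepsilon)$. Then apply (4) with $x_i(t)=e^{-(T'-t)p_i(u)}$. As in Theorem 1, $\sum_iq_i(t)x_i(t)$ does not increase, and its final value is $F(T')$.

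b) Use one copy of the set system of Theorem 3, with weights $1/n$ and $T=km$. In the yes case, $F^*(T)\le\alpha^k=e^{-p\kappa k}$. In the no case, the argument for (10) shows that at most $\kappa'T$ samples leave weight at least $e^{-p\kappa'k}-\delta$. Choose $k$ so that $e^{p(\kappa-\kappa')k}>2Q$, and take $\delta=e^{-p\kappa'k}/2$.

c) Use the same instance with $\delta=e^{-pk}/2$, and set all coefficients to 1 after time $km$. Take the horizon $T=\lceil km\alpha^{-k}\rceil$. In the yes case, $V^*\le km+T\alpha^k\le2T\alpha^k$. In the no case, $V^*\ge Te^{-pk}/2$. The ratio is unbounded in $k$, because $e^{-p}>\alpha$. □

## VI. Examples

**The change of coefficients is needed:** Take $n$ terms of weight $1/n$ and a horizon $T\ge n$. For $1\le j\le n$, sensor $j$ has clarification $a$ on term $j$ and zero elsewhere. Sensor 0 has clarification $a/(2n)$ on every term.

The equal mixture of sensors $1,\dots,n$ strictly dominates sensor 0, so [1, Theorem 7] discards it as superfluous. In discrete time, any schedule without sensor 0 has $F(t)\ge1-t/n$ and costs at least $n/2$. Sensor 0 alone costs at most

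$$\frac1{1-e^{-a/(2n)}}\le1+\frac{2n}a .$$

The ratio of these bounds tends to $a/4$ as $n\to\infty$. Thus no method of polling the sensors kept by the continuous solution has a guarantee independent of $a$. Corollary 2A never loses more than $4(1+\varepsilon)$.

**Primary sensors:** It is stated in [1, Section V] that when all sensors are stationary and primary, the optimal continuous time schedule always uses a sensor that reduces the obscurity fastest. Our lower bounds concern discrete time, so they do not themselves contradict this. The following example does.

Take three *outer* terms of weight 1 and three *inner* terms of weight 2, each set numbered 1, 2, 3. For $j=1,2,3$, sensor $j$ has clarification 1 on outer term $j$ and on the two inner terms other than $j$. Sensor 4 has clarification 1 on all three inner terms. All other coefficients are zero. No sensor is superfluous, so all are primary by Section II.

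Consider first an infinite horizon. The equal mixture of sensors 1, 2, 3 costs

$$\int_0^\infty\big(3e^{-t/3}+6e^{-2t/3}\big)dt=18 .$$

The rule of fastest reduction uses sensor 4 alone until time $\ln2$, at a cost of $3+3\ln2$. All six weights then equal 1. If sensor 4 receives $s$ of the next $t$ units of time, convexity shows that the remaining weight is at least

$$3e^{-(t-s)/3}+3e^{-(2t+s)/3}\ \ge\ 3e^{-t/3}+3e^{-2t/3}.$$

Every continuation therefore costs at least $27/2$. The total is at least $16.5+3\ln2>18.5$. The integrands decay exponentially, so the rule also fails for all sufficiently long finite horizons.

## VII. Summary and Future Directions

For stationary sensors with Bhattacharyya coefficients at least α, this paper has established:

a) a convex program and a rounding sweep that come arbitrarily close to the factor $4/(1+\sqrt\alpha)^2$ for discrete time open loop scheduling;

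b) NP-hardness of every smaller constant, even with uniform obscurity and equal priors;

c) for $\alpha>0$, a corresponding threshold $\ln(1/\alpha)/(1-\alpha)$ on the number of samples under a terminal cost;

d) failure of the continuous time rule for primary sensors, already with four sensors.

Three questions are not settled here.

a) Theorem 5 uses scalar sensors with unequal priors, while Theorem 6 uses equal priors with vector sensors. The threshold might be smaller when scalar sensors and equal priors are both required under uniform obscurity.

b) In the search example of [1], each term is affected by at most two sensors. The noiseless results of [7] suggest that this structure allows a better factor.

c) Section VI does not determine the worst loss of the rule of fastest reduction in continuous time.

## APPENDIX A: PROOF OF THEOREM 3

We use the following consequence of the PCP theorem [10] and parallel repetition [11], in the regular form obtained in [9].

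A *label cover* instance is a biregular bipartite graph with sides $A$ and $B$, together with a map $\Pi_{ab}:\Sigma_A\to\Sigma_B$ for each edge. A labelling σ satisfies edge $ab$ if $\Pi_{ab}(\sigma_a)=\sigma_b$. For every $\zeta>0$, it is NP-hard to distinguish instances where all edges can be satisfied from those where at most a fraction ζ can be. The degrees and alphabet sizes are bounded in terms of ζ.

Let $m=|A|$. Taking disjoint copies ensures $m\ge m_0$. Put $y_0=\ln(1/\delta)$, and choose $k\ge2$ so that

$$(1-1/k)^{ky}\ge e^{-y}-\delta/3\qquad(0\le y\le y_0).$$

Set $J=3ky_0/\delta$ and $\zeta=\delta/(3k^2J^2)$.

**Construction:** An element is a tuple $(b,a_1,\dots,a_k,f)$. Here $b\in B$, the $a_r$ are neighbors of $b$ with repetition allowed, and $f$ is a map from $\Sigma_B$ to $\{1,\dots,k\}$. For $a\in A$ and $\sigma\in\Sigma_A$, the set $S_{a,\sigma}$ contains this element if

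$$a_r=a\quad\text{and}\quad f(\Pi_{ab}(\sigma))=r\qquad\text{for some }r.$$

The degrees and alphabets are bounded, so $n\le Cm$ with $C$ depending only on δ.

**Yes case:** Take the sets $S_{a,\sigma_a}$ of a satisfying labelling. An element is covered by the set belonging to $a_r$, where $r=f(\sigma_b)$.

**No case:** A choice of $x$ sets gives each $a$ a list $\Lambda(a)$ of labels. The mean list size is $y=x/m$. We may assume $y\le y_0$, since otherwise the claim is trivial. For a uniformly random element, each $a_r$ is uniform on $A$.

Suppose the $k$ projected lists $\Pi_{a_rb}(\Lambda(a_r))$ are pairwise disjoint. Then, over the choice of $f$, the element is uncovered with probability at least $(1-1/k)^{\sum_r|\Lambda(a_r)|}$. By Jensen's inequality, the uncovered fraction is at least

$$(1-1/k)^{ky}-\Pr(\text{two projected lists meet}).\tag{A-1}$$

By Markov's inequality, one of the $k$ lists is longer than $J$ with probability at most $ky_0/J=\delta/3$.

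Let ν be the probability that the first two lists both have size at most $J$ and their projections meet. Label each $a$ at random from its list. Label each $b$ by projecting an independent random label from the list of a random neighbor. Use arbitrary labels where a list is empty. This labelling satisfies an expected fraction at least $\nu/J^2$ of the edges, so $\nu\le J^2\zeta$.

The probability in (A-1) is therefore at most $\delta/3+k^2J^2\zeta=2\delta/3$. The uncovered fraction is at least $e^{-y}-\delta$. □

## References

1. R.R. Tenney, "Optimal Sensor Scheduling for Multiple Hypothesis Testing", Report LIDS-P-1179, M.I.T., 1981.
2. U. Feige, L. Lovász and P. Tetali, "Approximating Min Sum Set Cover", *Algorithmica*, Vol. 40, pp. 219–234, 2004.
3. E. Cohen, A. Fiat and H. Kaplan, "Efficient Sequences of Trials", *Proc. SODA*, pp. 737–746, 2003.
4. M. Streeter and D. Golovin, "An Online Algorithm for Maximizing Submodular Functions", *Proc. NIPS*, 2008.
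5. S. Dudycz, P. Manurangsi, J. Marcinkowski and K. Sornat, "Tight Approximation for Proportional Approval Voting", *Proc. IJCAI*, 2020.
6. S. Barman, O. Fawzi and P. Fermé, "Tight Approximation Guarantees for Concave Coverage Problems", *Proc. STACS*, 2021; arXiv:2010.00970.
7. N. Bansal, J. Batra, M. Farhadi and P. Tetali, "Improved Approximations for Min Sum Vertex Cover and Generalized Min Sum Set Cover", *Proc. SODA*, 2021; arXiv:2007.09172.
8. E. Cohen, A. Hassidim, H. Kaplan, Y. Mansour, D. Raz and Y. Tzur, "Probe Scheduling for Efficient Detection of Silent Failures", *Performance Evaluation*, 2014.
9. U. Feige, "A Threshold of ln n for Approximating Set Cover", *J. ACM*, Vol. 45, pp. 634–652, 1998.
10. S. Arora, C. Lund, R. Motwani, M. Sudan and M. Szegedy, "Proof Verification and the Hardness of Approximation Problems", *J. ACM*, Vol. 45, pp. 501–555, 1998.
11. R. Raz, "A Parallel Repetition Theorem", *SIAM J. Comput.*, Vol. 27, pp. 763–803, 1998.
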